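# Mixed Integer Bilevel Optimization with k-optimal Follower: Exactness for Even Delta-Matroids with Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed integer bilevel linear problems with $n$ binary follower variables, and the hierarchy of bounds obtained by asking the follower only for a $k$-optimal response. The hierarchy is known to be exact at level $n$ in general, and at level 2 when the follower optimizes over a matroid. We allow the follower's feasible region to be a projection of an even delta-matroid, intersected with $m$ inequalities whose coefficients are integers of absolute value at most $\Delta$. This class contains all matroids and the matchable vertex sets of graphs. We prove exactness at level $\min\{m^m(8\Delta)^{4m},\,m^{m/2}(9\Delta)^{8m}\}$, for every $n$ and every linear objective. For fixed $\Delta$, the worst-case level is $m^{(1/2+o(1))m}$. If the columns come from a prescribed finite symmetric set containing zero and the unit vectors, the worst-case level lies between $2\gamma$ and $24\gamma^4$. Here $\gamma$ is the maximum length of a minimal zero-sum sequence of sums of two such columns. For general delta-matroids, one inequality with coefficients $\pm1$ can force all $n$ levels.

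## 1 Introduction

A bilevel problem describes a leader who commits to a decision and a follower who then optimizes in response. Much of its difficulty lies in certifying that the response is optimal. Shi, Prokopyev and Ralphs [13] replace this requirement by optimality within Hamming distance $k$, which yields a hierarchy of single-level relaxations. We ask how large $k$ must be before nothing is lost.

### 1.1 Formal Setting

We study the problem

$$\eta^*=\max\{\alpha^1x+\alpha^2y:\ x\in\mathcal X,\ y\in\mathcal R(x)\},\tag{BP}$$

where $\mathcal R(x)$ is the set of maximizers of $\beta y$ over

$$\mathcal S(x)=\{y\in\mathcal D(x):\ Ax+Gy\le d\}.$$

The family $\mathcal D(x)\subseteq\{0,1\}^n$ describes the follower's combinatorial structure, including any interdiction constraints. The $m\ge1$ rows of $G$ are the *side constraints*. The entries of $\beta$ are arbitrary.

The set $\mathcal R_k(x)$ consists of those $y\in\mathcal S(x)$ for which no $\bar y\in\mathcal S(x)$ with $\|\bar y-y\|_1\le k$ has $\beta\bar y>\beta y$. Replacing $\mathcal R(x)$ by $\mathcal R_k(x)$ in (BP) gives the bound $\eta_k^*$. We call the hierarchy *exact at level $k$* if $\mathcal R_k(x)=\mathcal R(x)$ for all $x\in\mathcal X$. This implies $\eta^*_k=\eta^*$ for every leader objective.

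**Assumption 1.** *The columns of $G$ belong to a finite set $\mathcal C\subseteq\mathbb Z^m$ that satisfies $\mathcal C=-\mathcal C$ and contains $\mathbf 0$ and the unit vectors $e^1,\dots,e^m$.*

Every integer matrix has such a set. We put $q=|\mathcal C|\ge2m+1$.

**Additional notation.** We identify sets with their characteristic vectors and write $X\triangle Y$ for symmetric difference. The *interval* $[L,U]$ is $\{X:L\subseteq X\subseteq U\}$. For a function $w$ on elements, $w(X)=\sum_{e\in X}w(e)$.

### 1.2 Related Work

Theorem 2 of [13] states that $\eta_0^*\ge\dots\ge\eta_n^*=\eta^*$. Theorem 5 there gives exactness at level 2 for matroids without side constraints. Battista and Ralphs [2] extend the hierarchy to mixed integer followers. Without side constraints, level 2 also suffices for even delta-matroids, by the local optimality criterion of Murota [11]. When $\mathcal D(x)=\{0,1\}^n$, side constraints can be handled by Graver's test sets [9] and the methods of [5, 8]. These methods rely on applying any subset of a collection of moves, which fails in general matroids.

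The closest work is by Eisenbrand, Rohwedder and Węgrzycki [7]. For matroid bases subject to $m$ equations, they prove that a feasible basis, if one exists, lies within distance $(2m\Delta)^{13m}$ of any vertex of the linear relaxation. They leave the version with an objective open. We borrow two of their ideas: large exchanges among elements with equal columns, and rounding on a face of small dimension. Our use of circuit decompositions goes back to [5]. Liu, Oki and Xu [10] prove weighted proximity for matroid bases whose group label must avoid a finite set. A linear side constraint forbids infinitely many labels.

### 1.3 Overview

Section 2 defines the class of followers and summarizes the results. Section 3 constructs exchanges that remain available after other moves have been made. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2 Bilevel Delta-Matroid Optimization With Side Constraints

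**Definition 1.** *A nonempty family of subsets of a finite set is an* even delta-matroid *if, for all members $X,Y$ and all $e\in X\triangle Y$, there is $e'\in(X\triangle Y)\setminus\{e\}$ such that $X\triangle\{e,e'\}$ and $Y\triangle\{e,e'\}$ are both members.*

By [14], these are the delta-matroids [3] whose members all have the same parity.

**Assumption 2.** *Each nonempty $\mathcal D(x)$ is a coordinate projection of an even delta-matroid.*

The following families satisfy this assumption.

(i) The bases of a matroid, by symmetric exchange [4].

(ii) The independent sets of a matroid of rank $r$. Add $r$ coloops, truncate to rank $r$, and project the bases.

(iii) The vertex sets covered exactly by a matching of a graph. Switch the two matchings along the alternating path that starts at $e$.

**Definition 2.** *Let $\mathcal V\subseteq\mathbb Z^m$ be finite. A nonempty sequence from $\mathcal V$ with sum zero is* minimal *if no nonempty proper subsequence has sum zero. A* circuit *is a primitive integer generator $\xi$ of an extreme ray of the cone $\{\xi\in\mathbb R_+^{\mathcal V}:\sum_v\xi_vv=\mathbf0\}$. Its* length *is $\|\xi\|_1$.*

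Put $\mathcal C_2=\mathcal C+\mathcal C$ and $\mathcal C_4=\mathcal C_2+\mathcal C_2$, and let $\kappa_2$ and $\kappa_4$ be their maximum circuit lengths. Let $\gamma$ be the maximum length of a minimal zero-sum sequence from $\mathcal C_2$. A circuit describes such a sequence, so $\kappa_2\le\gamma$.

Under Assumptions 1 and 2, we prove exactness at each of the levels

$$k_1=24\,q^2\kappa_2^2\qquad\text{and}\qquad k_2=576\,q^6\,|\mathcal C_4|\,\kappa_4$$

(Theorems 1 and 2). The first determines the worst-case level up to a polynomial for every $\mathcal C$. The second is linear in the circuit length, and gives the correct leading exponent as $m$ grows with bounded coefficients. Theorem 3 supplies the lower bounds.

## 3 Exchanges That Survive Earlier Moves

### 3.1 Valuations

Following [6, 11], call $h:2^E\to\mathbb R\cup\{-\infty\}$ a *valuation* if its domain $\operatorname{dom}h=\{X:h(X)>-\infty\}$ is nonempty and the following holds. For all $X,Y\in\operatorname{dom}h$ and $e\in X\triangle Y$, some $e'\in(X\triangle Y)\setminus\{e\}$ satisfies

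$$h(X\triangle\{e,e'\})+h(Y\triangle\{e,e'\})\ge h(X)+h(Y).\tag{1}$$

A linear function on an even delta-matroid is a valuation. Property (1) is preserved by adding a linear function, by the substitution $X\mapsto Y\triangle X$, and by restriction to an interval that meets the domain. The maximizers of a valuation form an even delta-matroid. The next two lemmas adapt standard matroid arguments.

**Lemma 1.** *Let $h$ be a valuation and $\mathcal D$ an even delta-matroid.*

*(i) Suppose $Z$ maximizes $h$ on $[L,Z]$, $X\in[L,Z]\cap\operatorname{dom}h$ and $e\in Z\setminus X$. Then $h(X\cup\{e,e'\})\ge h(X)$ for some $e'\in Z\setminus X$ with $e'\neq e$.*

*(ii) If $Y\in\mathcal D$ does not maximize a linear function over $\mathcal D$, then a better member lies at distance 2 from $Y$.*

*(iii) Let $z$ be a vertex of the polytope obtained from $\operatorname{conv}\mathcal D$ by imposing $m$ equations. Every vertex $C$ of the smallest face of $\operatorname{conv}\mathcal D$ containing $z$ satisfies $\|z-C\|_1\le2m$.*

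*Proof.* (i) Apply (1) to $X$ and $Z$, and use $h(Z\setminus\{e,e'\})\le h(Z)$.

(ii) Take a better member $Y'$ nearest to $Y$, and exchange a pair $P$ between them. The member $Y'\triangle P$ is nearer to $Y$, so it is no better than $Y$. Hence $Y\triangle P$ is at least as good as $Y'$.

(iii) The face has dimension at most $m$, and its vertices form an even delta-matroid. Two vertices at distance $2p$ are joined inside the face by exchanges of $p$ disjoint pairs. These directions are linearly independent, so $p\le m$. Finally, $z$ is a convex combination of the vertices. ■

**Lemma 2.** *Suppose that $[L,U]$ and $[L',U']$ meet $\operatorname{dom}h$, and that $L\triangle L'$ and $U\triangle U'$ are contained in $O$. For every maximizer $Y$ of $h$ on $[L,U]$, there is a maximizer $Y'$ on $[L',U']$ with $|(Y\triangle Y')\setminus O|\le|O|$.*

*Proof.* First let $Y$ maximize a valuation $g$, and let $g'$ arise by adding a constant to the value of all sets containing an element $o$. Let $Y''$ maximize $g'$. If $o\notin Y\triangle Y''$, then $Y$ also maximizes $g'$. Otherwise, (1) gives a pair $P\ni o$ with $g(Y\triangle P)\ge g(Y'')$. These two sets agree at $o$, so $Y\triangle P$ maximizes $g'$. In both cases, at most one element other than $o$ changes.

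For large $\Omega$, the maximizers of $h(X)+\Omega|X\cap L|-\Omega|X\setminus U|$ are the maximizers of $h$ on $[L,U]$. The corresponding function for $[L',U']$ differs only in the coefficients of elements of $O$. Change these one at a time. ■

### 3.2 Certificates

Fix weights $w:E\to\mathcal C$ and a valuation $h$ with $\emptyset\in\operatorname{dom}h$.

**Definition 3.** *A set $Z$ is* saturated *if it maximizes $h$ on $[\emptyset,Z]$. A* $t$-certificate *is a saturated set in which exactly one or two weights occur, each at least $2t+8$ times.*

If $Z$ is saturated and $O\subseteq Z$, then Lemma 2 gives a saturated subset of $Z\setminus O$ that misses at most $|O|$ elements of $Z\setminus O$. We say that it is obtained by *deleting* $O$.

**Lemma 3.** *Let $Z$ be a $t$-certificate with weights $a$ and $b$, where $a=b$ is allowed. For every $X\in\operatorname{dom}h$ with $|X|\le t$, there is $Q\subseteq Z\setminus X$, consisting of four elements with weights $a,a,b,b$, such that $h(X\cup Q)\ge h(X)$.*

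*Proof.* Apply Lemma 2 to $[\emptyset,Z]$ and $[X,X\cup Z]$ with $O=X$. We obtain a maximizer $X\cup Z'$, where $Z'\subseteq Z\setminus X$ contains each weight at least 8 times. By passing to the valuation $Y\mapsto h(X\cup Y)$ on $Z'$, we may assume $X=\emptyset$ and $t=0$. If $a=b$, apply Lemma 1(i) twice.

Otherwise, let $I$ and $J$ be the two weight classes of $Z$. Call a pair *mixed* if it meets both. If two mixed pairs can be added in succession without decreasing $h$, we are done. If not, there is $X_1\in\operatorname{dom}h$, either empty or a mixed pair, such that adding any mixed pair to $X_1$ decreases $h$.

We claim that $X_1\cup I$ maximizes $h$ on $[X_1,X_1\cup I]$. Let $Y$ be a largest maximizer, and suppose $e\in I\setminus Y$. Lemma 1(i) gives $Y'=Y\cup\{e,e'\}$ with $h(Y')\ge h(Y)$. The choice of $Y$ forces $e'\in J$. Applying (1) to $X_1$, $Y'$ and $e'$ gives $e''\in I\setminus X_1$ with

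$$h(X_1\cup\{e',e''\})+h(Y'\setminus\{e',e''\})\ge h(X_1)+h(Y').$$

The second term on the left is at most $h(Y)$. Thus adding the mixed pair $\{e',e''\}$ does not decrease $h$, a contradiction. The same claim holds for $J$.

Both $I\setminus X_1$ and $J\setminus X_1$ have at least 7 elements. By the claim and Lemma 2 with $O=X_1$, the interval $[\emptyset,I\setminus X_1]$ has a nonempty maximizer. Lemma 1(i) then gives a pair $P\subseteq I$ with $h(P)\ge h(\emptyset)$.

Now use Lemma 2 with $O=X_1\cup P$. Some maximizer on $[P,P\cup(J\setminus X_1)]$ misses at most 4 elements of $J\setminus X_1$. Lemma 1(i) gives a pair $P'\subseteq J$ with $h(P\cup P')\ge h(P)$. ■

**Lemma 4.** *Every saturated set with at least $3q^2(t+4)$ elements contains a $t$-certificate.*

*Proof.* For $p=q,q-1,\dots,3$, delete the smallest weight class if exactly $p$ weights occur. Step $p$ retains at least a fraction $(p-2)/p$ of the set, and the product of these fractions is $2/(q(q-1))$. We are left with at most two weights and at least $3(2t+8)$ elements. If one class has fewer than $2t+8$ elements, delete it as well. ■

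## 4 Level of Exactness

Assumptions 1 and 2 are in force throughout this section, except in Example 2.

### 4.1 Upper Bounds

**Lemma 5.** *If the hierarchy is not exact at level $k$, then there are a set $E$ with $|E|>k$, weights $w:E\to\mathcal C$ with $w(E)=\mathbf0$, and a valuation $f$ with $\emptyset,E\in\operatorname{dom}f$, such that*

$$f(X)<\min\{f(\emptyset),f(E)\}\quad\text{whenever }w(X)=\mathbf0\text{ and }X\notin\{\emptyset,E\}.\tag{2}$$

*Proof.* Take $y\in\mathcal R_k(x)\setminus\mathcal R(x)$ and put $\bar d=\lfloor d-Ax\rfloor$. Lift $\mathcal D(x)$ to an even delta-matroid. The original elements have the columns of $G$ as weights, and the lifting elements have weight zero.

Take the direct sum with the family of even subsets of a new set. This set consists of one element of weight zero and sufficiently many slack elements of each weight $e^i$. All added elements have objective coefficient zero. The result is an even delta-matroid whose members of weight $\bar d$ project onto $\mathcal S(x)$.

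Let $Y$ be such a member extending $y$. Let $Y'$ be a better member of weight $\bar d$ nearest to $Y$. Then $E=Y\triangle Y'$ has more than $k$ elements. Reverse the sign of $w$ on $E\cap Y$. For $X\subseteq E$, put $f(X)=\beta(Y\triangle X)-\varepsilon|X|$ if $Y\triangle X$ is a member, and $f(X)=-\infty$ otherwise. For small $\varepsilon>0$, the choice of $Y'$ gives (2). ■

The conclusion is unchanged if $f(X)$ is replaced by $f(E\setminus X)$ and $w$ by $-w$. We call this operation *complementing*.

**Theorem 1.** *Under Assumptions 1 and 2, the hierarchy is exact at level $k_1=24q^2\kappa_2^2$.*

*Proof.* Suppose not, and take $E,w,f$ from Lemma 5. Put $t=4\kappa_2-4$ and $N=12q^2\kappa_2$.

We first find a Lagrangian function whose maximizers are all close to $\emptyset$. For $v\in\mathcal C_2$, define

$$g_v=\min_{X\in\operatorname{dom}f,\ |X|\le t}\ \max\{f(X\cup Q)-f(X):\ Q\subseteq E\setminus X,\ |Q|=4,\ w(Q)=2v\},$$

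with $\max\emptyset=-\infty$. Let $\xi$ be a circuit supported on vectors with finite $g_v$. Starting from $\emptyset$, perform $\xi_v$ best moves of weight $2v$ for each $v$. We reach a set $X$ with $w(X)=\mathbf0$ and $0<|X|\le4\kappa_2<|E|$, and the total gain is at least $\sum_v\xi_vg_v$. By (2), this sum is negative.

It follows that $\sum_v\xi_vg_v<0$ for every nonzero nonnegative dependence $\xi$ among these vectors. By the theorem of the alternative for strict inequalities [12, Section 7.8], there is a row vector $\lambda$ with

$$g_v+2\lambda v<0\qquad\text{for all }v\in\mathcal C_2.$$

Lemma 3 shows that $f+\lambda w$ has no $t$-certificate. Its maximizers are saturated, so each has fewer than $N$ elements by Lemma 4. Complementing gives $\lambda'$ such that each maximizer of $f+\lambda'w$ misses fewer than $N$ elements of $E$.

Next, put $\mu=\lambda'-\lambda$ and $h_s=f+(\lambda+s\mu)w$. Start at a maximizer $Y_0$ of $h_0$. Given $Y_i$, take the largest $s\le1$ for which it maximizes $h_s$, and stop if $s=1$. Otherwise, another maximizer of $h_s$ has a larger value of $\mu w$. By Lemma 1(ii), we may choose one, $Y_{i+1}$, at distance 2 from $Y_i$. Since $\mu w$ increases, the process ends at a maximizer $Y_p$ of $h_1$.

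The $p$ vectors $w(Y_{i+1})-w(Y_i)$ lie in $\mathcal C_2$ and have positive product with $\mu$. The sets $Y_0$ and $E\setminus Y_p$ have even size. Split them into $N'<N$ pairs in total, and append the weights of these pairs. The resulting $p+N'$ vectors sum to $w(E)=\mathbf0$.

Decompose this all-ones dependence into a nonnegative combination of circuits on its terms. Each circuit must use one of the last $N'$ terms, so the coefficients of the circuits sum to at most $N'$. Hence $p+N'\le\kappa_2N'$, and

$$|E|\le2(p+N')<2\kappa_2N=k_1,$$

a contradiction. ■

This proof pays for the circuit length twice. To pay only once, we schedule the moves that are least durable first. For a valuation $h$ with $\emptyset\in\operatorname{dom}h$ and an integer $j\ge1$, let $V_j$ be the set of $v\in\mathcal C_4$ with the following property. Every $X\in\operatorname{dom}h$ with $|X|\le8(j-1)$ can be extended by eight elements of total weight $2v$ without decreasing $h$. Clearly $V_1\supseteq V_2\supseteq\cdots$.

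**Lemma 6.** *Suppose that the weight $c$ occurs at least $72jq^3$ times in a saturated set $Z$. Then $2c+a+b\in V_j$ for some weights $a,b$ occurring in $Z$.*

*Proof.* Put $t=8j-4$ and $u=3q^2(t+4)=24jq^2$. Let $I$ be the class of $c$ in $Z$, so that $|I|\ge3qu$, and put $R=Z\setminus I$. For $\theta\ge0$, define

$$h_\theta(X)=h(X)+\theta\big(|X\cap I|-|X\cap R|\big).$$

Adding equally many elements from $I$ and $R$ changes $h_\theta$ and $h$ by the same amount. Let $\Theta_I$ be the set of $\theta\ge0$ for which $I$ contains an $h_\theta$-saturated set of size at least $u$. Define $\Theta_R$ likewise. Both sets are closed, and $\Theta_R$ is bounded.

If $0\in\Theta_I$, then two applications of Lemma 3 give $4c\in V_j$.

If $\theta\in\Theta_I\cap\Theta_R$, then Lemma 4 gives $t$-certificates for $h_\theta$ in both $I$ and $R$. Using each once adds four elements from each side, and gives $2c+a+b\in V_j$.

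In the remaining case, connectedness of $[0,\infty)$ gives a $\theta$ in neither set. For any $h_\theta$-saturated $Y\subseteq Z$, deleting $Y\cap R$ or $Y\cap I$ shows that

$$\big||Y\cap I|-|Y\cap R|\big|<u.\tag{3}$$

Let $Y$ be a largest maximizer of $h_\theta$ on $[\emptyset,Z]$. It contains $I$, since otherwise Lemma 1(i), applied to $h$, would add a pair meeting $I$ without decreasing $h_\theta$. By (3), some weight class $J$ of $Y\cap R$ has at least $(|I|-u)/q\ge2u$ elements. Let $a$ be its weight.

Deleting $(Y\cap R)\setminus J$ leaves an $h_\theta$-saturated subset of $I\cup J$ of size at least

$$|I|-|Y\cap R|+2|J|\ge3u.$$

By (3), it has at least $u$ elements on each side, so it is a $t$-certificate. Using it twice gives $2c+2a\in V_j$. ■

**Proposition 1.** *Let $C$ be saturated, with $w(C)\in2m\operatorname{conv}\mathcal C$ and $|C|>k_2/2$. Then some nonempty $X\subsetneq C$ satisfies $w(X)=\mathbf0$ and $h(X)\ge h(\emptyset)$.*

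*Proof.* Restrict $h$ to subsets of $C$. Put $K=72q^6$ and $T=\lfloor(|C|-1)/K\rfloor\ge4|\mathcal C_4|\kappa_4$. We first prove that

$$\Big(\sum_{j=1}^T\operatorname{conv}V_j\Big)\cap3\operatorname{conv}\mathcal C_4\ne\emptyset.\tag{4}$$

Fix a row vector $\mu$. Put $M=\max_{v\in\mathcal C_4}\mu v$ and $s_j=\max_{v\in V_j}\mu v$. Let $\rho(\tau)$ count the indices $j$ with $s_j\ge\tau$. It is finite because $C$ cannot be extended. For $P\subseteq\mathcal C$, let $\nu(P)$ count the elements of $C$ with weight in $P$.

Consider the transportation problem between two copies of $\mathcal C$ in which node $a$ has supply, respectively demand, $\nu(\{a\})$. Give arc $(a,b)$ the value $2\mu(a+b)$ and the capacity

$$72q^4\big(\rho(2\mu(a+b))+1\big).$$

By the max-flow min-cut theorem, it has an integer solution if, for all $P,Q\subseteq\mathcal C$, the capacity from $P$ to $\mathcal C\setminus Q$ is at least $D=\nu(P)-\nu(Q)$.

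Suppose $D>0$, and put $j=\lfloor D/(72q^4)\rfloor$. Delete from $C$ all elements with weight in $Q\setminus P$. At least $D$ remaining elements have weight in $P\setminus Q$, so some $c\in P\setminus Q$ occurs at least $D/q$ times. If $j=0$, the arc $(c,c)$ has enough capacity.

If $j\ge1$, Lemma 6 gives $2c+a+b\in V_j$ with $a,b\notin Q\setminus P$. We may assume $\mu a\le\mu b$. Then $\rho(2\mu(c+a))\ge j$, so the arcs $(c,a)$ and $(a,c)$ have capacity at least $D$. One of them goes from $P$ to $\mathcal C\setminus Q$. Thus an integer solution exists.

List the values of its flow units as $\tau_1\ge\dots\ge\tau_{|C|}$. They lie in $[-M,M]$ and sum to $4\mu w(C)\ge-2mM$. There are $q^2$ arcs, so at most $K(\rho(\tau)+1)$ units have value at least $\tau$. Hence $s_j\ge\tau_{Kj+1}$ for $j\le T$, and in particular these $V_j$ are nonempty.

Group the units into consecutive blocks of $K$. Allowing for the first block and for an incomplete last block, we obtain

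$$K\sum_{j=1}^Ts_j\ \ge\ \sum_i\tau_i-2KM\ \ge\ -3KM.$$

Since $\mu$ was arbitrary, separation yields (4).

By (4), there are probability distributions on $V_1,\dots,V_T$, with sum $p\in\mathbb R_+^{\mathcal C_4}$, and a vector $r\ge0$ with $\|r\|_1=3$, such that $\sum_v(p_v+r_v)v=\mathbf0$. By Carathéodory's theorem, $p+r$ is a nonnegative combination of at most $|\mathcal C_4|$ circuits. Its total mass exceeds $4|\mathcal C_4|\kappa_4$, so some circuit $\xi$ has coefficient at least 4. On the support of $\xi$, we get $p_v\ge4\xi_v-3\ge\xi_v$.

Each set $S\subseteq\mathcal C_4$ therefore meets at least $p(S)\ge\xi(S)$ of the sets $V_1,\dots,V_T$. Hall's theorem assigns the terms $v$ of the circuit, with multiplicity, to distinct indices $j$ such that $v\in V_j$.

Starting from $\emptyset$, perform the corresponding moves in increasing order of $j$. At most $8(j-1)$ elements precede move $j$, so every move is available. The final set $X$ has weight zero, satisfies $h(X)\ge h(\emptyset)$, and has $0<|X|\le8\kappa_4<|C|$. ■

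**Theorem 2.** *Under Assumptions 1 and 2, the hierarchy is exact at level $k_2=576q^6|\mathcal C_4|\kappa_4$.*

*Proof.* Suppose not, and take $E,w,f$ from Lemma 5. Maximize the expectation of $f$ over distributions on $\operatorname{dom}f$ with expected weight zero. By linear programming duality, an optimal distribution is supported on maximizers of $h=f+\lambda w$ for some $\lambda$.

These maximizers form an even delta-matroid whose convex hull contains a point of weight zero. By Lemma 1(iii), one of them, $C$, has $w(C)\in2m\operatorname{conv}\mathcal C$. After complementing if necessary, $|C|\ge|E|/2>k_2/2$. Since $h$ and $f$ agree on sets of weight zero, Proposition 1 contradicts (2). ■

**Corollary 1.** *Suppose that Assumption 2 holds and that the entries of $G$ are integers of absolute value at most $\Delta\ge1$. Then the hierarchy is exact at level*

$$\min\{m^m(8\Delta)^{4m},\ m^{m/2}(9\Delta)^{8m}\}.$$

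*If $m$ and the number of distinct columns are fixed, it is exact at level $O(\Delta^m)$.*

*Proof.* Take the smallest set $\mathcal C$ allowed by Assumption 1. A circuit has at most $m+1$ nonzero entries. Cramer's rule and Hadamard's inequality therefore give $\kappa_i\le(m+1)(i\Delta\sqrt m)^m$ for $i=2,4$. Substitute this into $k_1$ and $k_2$, together with $q\le(3\Delta)^m$ and $|\mathcal C_4|\le(9\Delta)^m$. For the last statement, $q$ is bounded and $|\mathcal C_4|\le q^4$. ■

**Remark 1.** When $\mathcal D(x)$ is described by linear constraints as in [13], both MILP formulations of that paper are exact at these levels. They have polynomial size for fixed $m$ and $\Delta$. The rows describing $\mathcal D(x)$ do not count towards $m$.

### 4.2 Lower Bounds

Let $k^*(\mathcal C)$ be the least level that is exact for all instances satisfying Assumptions 1 and 2. Write $k^*(m,\Delta)$ when $\mathcal C=\{-\Delta,\dots,\Delta\}^m$.

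**Theorem 3.** *For every $\mathcal C$ as in Assumption 1,*

$$2\gamma\le k^*(\mathcal C)\le24\gamma^4.$$

*Moreover, $k^*(m,\Delta)\ge\Delta^m$, and $k^*(m,\Delta)=m^{(1/2+o(1))m}$ as $m\to\infty$ with $\Delta\ge1$ fixed.*

*Proof.* Let $v_1,\dots,v_\gamma$ be a minimal zero-sum sequence, where $v_i=a_i+b_i$ with $a_i,b_i\in\mathcal C$. Introduce two variables with columns $a_i$ and $b_i$, and require them to be equal. This defines an even delta-matroid. Impose $Gy\le\mathbf0$ and put

$$\beta=(2\gamma+1)\mathbf1^\top G+\mathbf1^\top.$$

Every feasible $y$ with $Gy\ne\mathbf0$ has negative value. The only solutions with $Gy=\mathbf0$ are $\mathbf0$ and $\mathbf1$. Thus $\mathbf0$ is $(2\gamma-1)$-optimal, while $\mathbf1$ is the unique optimum. With a single leader decision and $\alpha^2=-\beta$, we even have $\eta^*_{2\gamma-1}>\eta^*$.

For the upper bound, order $\mathcal C$ as $c_1,\dots,c_q$ by a linear functional that is injective on it. The sequence $c_2-c_1,\dots,c_q-c_{q-1},c_1-c_q$ is a minimal zero-sum sequence, because the functional is positive on all terms but the last. Hence $q\le\gamma$, and Theorem 1 applies.

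Next, take $e^1$ with multiplicity $\Delta^m$, each $e^{i+1}-\Delta e^i$ for $1\le i<m$ with multiplicity $\Delta^{m-i}$, and $-\Delta e^m$ once. This is a circuit, so $k^*(m,\Delta)\ge\Delta^m$. It uses only $m+1$ distinct vectors.

Finally, Alon and Vu [1] prove that the largest absolute value of an entry in the inverse of an invertible $m\times m$ zero-one matrix is $m^{(1/2+o(1))m}$. Choose such a matrix $H$ and an index $i$ such that $z=H^{-1}e^i$ contains that entry. The columns of $H$ in the support of $z$, signed according to $z$, support a circuit together with $-e^i$. Its length is at least $\|z\|_\infty$. Corollary 1 gives the matching upper bound. ■

**Example 1.** *Suppose the side constraints are quotas on disjoint groups of variables, so that $\mathcal C=\{\mathbf0,\pm e^1,\dots,\pm e^m\}$. In a minimal zero-sum sequence with terms $a_i+b_i$, pair each summand with an opposite summand. By minimality, the terms form a single cycle, which we may label so that $b_i=-a_{i+1}$. The $a_i$ are then distinct, so $\gamma\le2m+1$. Thus level $24(2m+1)^4$ suffices.* ■

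The next example shows that Assumption 2 cannot be weakened to exactness at level 2 in the absence of side constraints.

**Example 2.** *Let $r$ be odd, and split $n=2r$ variables into two blocks of size $r$, with sums $s_1$ and $s_2$. Let $\mathcal D$ require that $s_1$ be zero or odd, and that $s_2$ be even or equal to $r$. Consecutive permitted sizes differ by at most 2, so $\mathcal D$ is a delta-matroid in the sense of [3].*

*In each block, a 2-optimal solution selects the best elements for its size. The best value is a concave function of the size. Hence level 2 is exact on $\mathcal D$ for every linear objective.*

*Now impose $s_1-s_2\le0$ and maximize $(r+1)(s_1-s_2)+s_1$. Solutions with $s_1<s_2$ have negative value, and $s_1=s_2$ holds only at $\mathbf0$ and $\mathbf1$. Thus $\mathbf0$ is $(n-1)$-optimal but not optimal.* ■

## 5 Concluding Remarks

The exactness of the hierarchy for matroid followers extends to projections of even delta-matroids with side constraints. The required level can be bounded in terms of the set of columns alone. Up to a polynomial, it is already attained by followers whose variables are merely tied in pairs. Since we prove equality of reaction sets, the upper bounds also apply to a pessimistic follower.

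We have not determined the growth in $\Delta$ when $m$ is fixed and the number of distinct columns is unrestricted. Our bounds place its exponent between $m$ and $4m$. It also remains open whether $k^*(\mathcal C)=O(\gamma)$ for every $\mathcal C$.
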